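\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\FDP{\mathrm{FDP}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\bX{\mathbf{X}}
\def\bG{\mathbf{G}}
\def\bW{\mathbf{W}}
\def\bmu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\calH{\mathcal{H}}

\title{A Short Proof of the Asymptotic Expansion of False Discovery Proportion for Dependent $t$-Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In large-scale testing, weak dependence leaves the limit of the false discovery proportion (FDP) unchanged but can alter its variance. For $t$-tests, \citet{mei2022} quantified this effect by expanding FDP into a constant, a linear combination of the tests, and a remainder that is negligible in mean square. Their proof expands the joint moments of up to four tests in powers of the correlations. We give a short proof that needs no such moments. The number of rejections concentrates faster than any power of the dimension, so a polynomial lower bound on the variance of the linear term is enough. This bound comes from the scale invariance of the null $t$-statistics. For a fixed sequence of means, the proof makes all three auxiliary covariance conditions of the original theorem unnecessary. For means that change with the dimension, it needs only a version of the first condition with constant one, and we show that no smaller constant suffices.
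\end{abstract}

\section{Introduction}

When thousands of hypotheses are tested together, guarding against even one false rejection costs too much power. Following \citet{benjamini1995}, error is therefore usually measured by the false discovery proportion (FDP), the fraction of the rejections that are false, and by its expectation, the false discovery rate. The expectation describes a single study well only if FDP varies little, and correlation among the test statistics can make it vary considerably \citep{efron2007}.

For weakly dependent $z$-tests, \citet{fan2012} showed that FDP has the same deterministic limit as under independence. Its fluctuations do reflect the dependence. \citet{delattre2016} obtained limiting distributions under further assumptions on the correlations, and \citet{mei2024} derived an asymptotic expansion of FDP together with a variance formula. \citet{mei2022} carried the expansion over to $t$-tests, where each marginal variance is estimated from the data.

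The work in the last two papers lies in showing that the remainder of the expansion is negligible. They bound it by fourth central moments of the rejection counts and compare these with the variance of the linear term. For $t$-tests, this takes five lemmas in the supplement contained in the arXiv source of \citet{mei2022}. Normal probabilities in two, three and four dimensions are expanded in the correlations, and the resulting terms are cancelled or bounded case by case. We know of no other proof.

In this article, we prove the expansion from two rough estimates. First, an exact identity shows that the remainder is a small multiple of the linear term unless the number of rejections is far from its mean, and Gaussian concentration makes that event less likely than any negative power of the dimension. Second, the Cauchy--Schwarz inequality shows that the variance of the linear term is at least some negative power of the dimension. The order of this variance never has to be determined.

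The tools are classical. The identity is the usual one for ratio estimators \citep[Chapter 6]{cochran1977}. Concentration of Lipschitz functions has been used in multiple testing by \citet{rabinovich2020}, and a sharper form of our concentration lemma can be deduced from the Gaussian H\"older inequality of \citet{chen2015}. The variance bound is of Cram\'er--Rao type, as in \citet{cacoullos1982}, and rescaling the noise to bound fluctuations from below appears in \citet{chatterjee2019}. Our contribution is to combine these tools, and to observe that under rescaling the null $t$-tests contribute nothing while all the other tests contribute with the same sign.

\section{Existing Results}
\label{sec-existing}

Let $\bX_1,\ldots,\bX_n$ be independent $N_p(\bmu,\bSigma)$ vectors, where $\bSigma=(\sigma_{jk})$ has unit diagonal and may change with $p$. The sample size $n\ge2$ and the threshold $t\in(0,1)$ are fixed, and $p\to\infty$. The true nulls and the alternatives are indexed by $\calH_0=\{j:\mu_j=0\}$ and $\calH_1=\{j:\mu_j\ne0\}$, of sizes $p_0$ and $p_1$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The upper $t/2$ quantiles of the $t_{n-1}$ and $N(0,1)$ distributions are denoted by $c$ and $z$, respectively.

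With $\bar X_j$ and $\hat\sigma_j^2$ the sample mean and variance of coordinate $j$, the $j$th test and its rejection probability are
\[
t_j=\mathrm{1}\bigl(\sqrt n\,|\bar X_j|>c\,\hat\sigma_j\bigr),\qquad \xi_j=E(t_j).
\]
Put $V=\sum_{j\in\calH_0}t_j$, $S=\sum_{j\in\calH_1}t_j$ and $R=V+S$, and let $\bar V=V/p$, $\bar R=R/p$ and $\bar\xi=p_1^{-1}\sum_{j\in\calH_1}\xi_j$. Then $\FDP(t)=V/R$, with the value $0$ when $R=0$. The expansion in question is
\begin{equation}\label{expansion}
\FDP(t)=\theta+m+r,\qquad \theta=\frac{E(\bar V)}{E(\bar R)},\qquad
m=\frac{\bar V}{E(\bar R)}-\frac{E(\bar V)}{\{E(\bar R)\}^2}\,\bar R,
\end{equation}
which defines the remainder $r$. Note that $E(m)=0$.

Weak dependence, in the sense of \citet{fan2012}, means that
\begin{equation}\label{weak}
\sum_{j,k}|\sigma_{jk}|=O(p^{2-\delta})\quad\text{for some }\delta>0.
\end{equation}
To state the main theorem of \citet{mei2022}, let $\mu_t$ be the positive root of
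\[
H(\mu)=E\bigl[\hat\sigma_j\phi(c\hat\sigma_j)\{(c\hat\sigma+\mu)\phi(c\hat\sigma+\mu)+(c\hat\sigma-\mu)\phi(c\hat\sigma-\mu)\}\bigr],
\]
and let $K=\sup_{|\mu|<\mu_t}H(\mu)\big/[E\{z\hat\sigma_j\phi(z\hat\sigma_j)\}]^2$. Here $\hat\sigma$ has the law of $\hat\sigma_j$, and their joint law will not matter.

\begin{theoremA}[\citealp{mei2022}, Theorem 2]
Suppose that \eqref{weak} holds, that $\limsup_{p\to\infty}p_0t/(p_1\bar\xi)<1$, and that, for a constant $C>0$ and all large $p$,
\begin{align}
\sum_{j\ne k;\ j,k\in\calH_0}\sigma_{jk}^2&\ge K\sum_{j\in\calH_1,\ k\in\calH_0,\ |\mu_j|\le\mu_t}\sigma_{jk}^2,\label{old1}\\
\sum_{j\ne k;\ j,k\in\calH_0}\sigma_{jk}^2+p&\ge C\sum_{j\ne k;\ j,k\in\calH_1}\sigma_{jk}^2,\label{old2}\\
\sum_{j\ne k}\sigma_{jk}^4&=o\Bigl(\sum_{j\ne k;\ j,k\in\calH_0}\sigma_{jk}^2+p_0\Bigr).\label{old3}
\end{align}
Then $E(r^2)=o\{\Var(m)\}$.
\end{theoremA}

\section{Asymptotic Expansion of FDP for Dependent $t$-Tests}

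\subsection{Theoretical results}

We begin with the almost sure limit of FDP, which is a by-product of the argument. It is Theorem 1 of \citet{mei2022}, without the restriction on $p_0t/(p_1\bar\xi)$ imposed there.

\begin{theorem}\label{thm-limit}
Under \eqref{weak}, $\FDP(t)-\theta\to0$ almost surely.
\end{theorem}

The main result gives the expansion, with a rate. In it, the means as well as the correlations may change with $p$.

\begin{theorem}\label{thm-main}
Suppose that \eqref{weak} holds, together with one of the following conditions.
\begin{itemize}
\item[(a)] For a constant $A\ge1$ and all large $p$, at least one mean satisfies $1/A\le|\mu_j|\le A$.
\item[(b)] For a constant $\beta>0$ and all large $p$, we have $p_0t\le p_1\bar\xi$ and
\begin{equation}\label{new}
\sum_{j\ne k;\ j,k\in\calH_0}\sigma_{jk}^2\ \ge\sum_{j\in\calH_1,\ k\in\calH_0,\ |\mu_j|\le p^{-\beta}}\sigma_{jk}^2.
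\end{equation}
\end{itemize}
Then, for all large $p$, the remainder in \eqref{expansion} satisfies
\[
E(r^2)\le5p^{-\delta/5}\,\Var(m).
\]
\end{theorem}

The linear term can be written as $m=\sum_jw_jt_j$, where $w_j=p_1\bar\xi/(p_0t+p_1\bar\xi)^2$ for $j\in\calH_0$ and $w_j=-p_0t/(p_0t+p_1\bar\xi)^2$ for $j\in\calH_1$. The asymptotic variance of FDP follows.

\begin{corollary}\label{cor-var}
Under the conditions of Theorem \ref{thm-main}, if $p_0\ge1$ for all large $p$, then $\Var\{\FDP(t)\}/\{V_1(t)+V_2(t)\}\to1$, where
\[
V_1(t)=\sum_jw_j^2\,\xi_j(1-\xi_j),\qquad V_2(t)=2\sum_{j<k}w_jw_k\,\Cov(t_j,t_k).
\]
\end{corollary}

This is Corollary 1 of \citet{mei2022} with one correction. Their $V_1(t)$ has $p_1\bar\xi(1-\bar\xi)$ where ours has $\sum_{j\in\calH_1}\xi_j(1-\xi_j)$. The difference, $\sum_{j\in\calH_1}(\xi_j-\bar\xi)^2$, vanishes when the alternatives have equal power but is not negligible in general.

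\subsection{Recovering the original theorem}

The means in \citet{mei2022} carry no index $p$. If they form a fixed sequence $\mu_1,\mu_2,\ldots$, the hypothesis $\limsup p_0t/(p_1\bar\xi)<1$ forces one of them to be nonzero, and condition (a) holds. \emph{Theorem A follows for every $n$ and $t$, and none of \eqref{old1}--\eqref{old3} is needed.}

Theorem A can also be read as a statement about triangular arrays, in which the means change arbitrarily with $p$. If $K\ge1$, then \eqref{old1} implies \eqref{new} with $\beta=1$ for large $p$. Hence this version follows from (b), without \eqref{old2} or \eqref{old3}. If $K<1$, this version is false.

\begin{proposition}\label{prop-sharp}
Fix $n$ and $t$, and take any constant $0<K<1$ in \eqref{old1}. There is a triangular array, with positive definite $\bSigma$, that satisfies all the hypotheses of Theorem A but not its conclusion.
\end{proposition}

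Thus Theorem \ref{thm-main} also proves the array version for every pair $(n,t)$ for which it is true. Both cases occur: for each $t$ we have $K>1$ once $n$ is large, whereas $K<0.06$ for $n=2$ and $t=0.05$ (Remark \ref{rem-K}). A failure requires extremely small signals. Indeed, if all nonzero means exceed $p^{-\beta}$ in absolute value for some $\beta$, the right side of \eqref{new} is zero, and Theorem A holds whatever the value of $K$.

\section{Discussion}

The proof separates the roles of the assumptions. Weak dependence serves only to bound the largest eigenvalue of $\bSigma$, which controls the concentration of $R$. The other assumptions serve only to prevent an almost perfect cancellation between false and true discoveries in $m$, and a single signal of fixed size is enough for that. The method also gives the corresponding theorem for $z$-tests (Remark \ref{rem-z}).

We have not tried to optimize the exponent $\delta/5$. It would be interesting to find the best rate, and to treat data-dependent thresholds such as that of \citet{benjamini1995}.

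\appendix

\section{Notation and Preliminaries}

We write $\|\bSigma\|$ for the largest eigenvalue of $\bSigma$ and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\gtrsim$ hides a positive constant that does not depend on $p$. The one result we quote is the Gaussian concentration inequality \citep[Theorem 5.6]{boucheron2013}: if $\bG$ is a standard normal vector and $F$ is $\ell$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{gauss}
P\{F(\bG)-EF(\bG)\ge h\}\le\exp\{-h^2/(2\ell^2)\},\qquad h>0.
\end{equation}

Multiply the $p\times n$ matrix with columns $\bX_i-\bmu$ on the right by an orthogonal matrix whose first column is $n^{-1/2}(1,\ldots,1)^T$. The columns of the product are again independent $N_p(0,\bSigma)$ vectors. We may therefore represent the product as $\bSigma^{1/2}\bG$, where $\bG$ is a $p\times n$ matrix of independent standard normal variables. Denote its $j$th row by $(Z_j,\bW_j)\in\mathbb R\times\mathbb R^{n-1}$, and put $\nu_j=\sqrt n\,\mu_j$. Then
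\begin{equation}\label{rep}
t_j=\mathrm{1}(D_j>0),\qquad D_j=|\nu_j+Z_j|-U_j,\qquad U_j=c\hat\sigma_j=\frac{c\,\|\bW_j\|}{\sqrt{n-1}},
\end{equation}
and $(Z_1,\ldots,Z_p)^T\sim N_p(0,\bSigma)$ is independent of $(U_1,\ldots,U_p)$.

Let $U$ have the common law of the $U_j$. Then $\xi_j=\xi(\nu_j)$, where $\xi(\nu)=E\{\Phi(\nu-U)+\Phi(-\nu-U)\}$ is the power function. It is smooth, and
\begin{equation}\label{power}
\xi'(\nu)=E\{\phi(U-\nu)-\phi(U+\nu)\}=2e^{-\nu^2/2}E\{\phi(U)\sinh(\nu U)\}.
\end{equation}
In particular, $\nu\xi'(\nu)>0$ for $\nu\ne0$. Hence $\xi_j\ge\xi(0)=t$, and $t\le E(\bar R)\le1$.

\section{Lemmas}

Two lemmas are needed. The first shows that the rejection counts are concentrated, and the second that the linear term is not too small.

\begin{lemma}\label{lem-conc}
Under \eqref{weak}, there is a constant $\kappa>0$ such that, for all $p$ and all $\epsilon>0$,
\[
P\{|\bar R-E(\bar R)|>\epsilon\}\le2\exp(-\kappa\epsilon^4p^{\delta/2}).
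\]
The same bound holds for $\bar V$.
\end{lemma}

\begin{proof}
Put $h=\epsilon/2$, $\psi_-(x)=\min\{1,\max(x/h,0)\}$ and $\psi_+(x)=\psi_-(x+h)$. The averages $F_\pm=p^{-1}\sum_j\psi_\pm(D_j)$ satisfy $F_-\le\bar R\le F_+$. Each $\psi_\pm$ differs from $\mathrm{1}(x>0)$ only on an interval of length $h$, and given $U_j$, the density of $D_j$ is at most $2\phi(0)<1$. Thus $|E(F_\pm)-E(\bar R)|\le h$, and
\[
P\{|\bar R-E(\bar R)|>2h\}\le P\{F_+-E(F_+)>h\}+P\{E(F_-)-F_->h\}.
\]
By \eqref{rep}, $D_j$ is a $(1+c)$-Lipschitz function of the $j$th row of $\bSigma^{1/2}\bG$. The Cauchy--Schwarz inequality over the rows gives
\[
|F_\pm(\bG)-F_\pm(\bG')|\le\frac{1+c}{h\sqrt p}\,\|\bSigma^{1/2}(\bG-\bG')\|_F\le\frac{(1+c)\|\bSigma\|^{1/2}}{h\sqrt p}\,\|\bG-\bG'\|_F.
\]
By \eqref{gauss}, each of the two probabilities is at most $\exp[-h^4p/\{2(1+c)^2\|\bSigma\|\}]$. Finally, $\|\bSigma\|^2\le\sum_{j,k}\sigma_{jk}^2\le\sum_{j,k}|\sigma_{jk}|$, so \eqref{weak} gives $p/\|\bSigma\|\gtrsim p^{\delta/2}$. For $\bar V$, restrict the sums defining $F_\pm$ to $\calH_0$.
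\end{proof}

\begin{lemma}\label{lem-var}
Under condition (a) or (b) of Theorem \ref{thm-main}, there is a constant $d$ such that $\Var(m)\gtrsim p^{-d}$ for all large $p$ with $p_0\ge1$.
\end{lemma}

\begin{proof}
Let $L=E(R)\,m=(1-\theta)V-\theta S$, so that $\Var(m)\ge E(L^2)/p^2$. Let $Q=\|\bG\|_F^2-np$, for which $E(Q^2)=2np$.

By \eqref{rep}, replacing $\bG$ by $s\bG$, with $s>0$, has the same effect on $t_j$ as replacing $\nu_j$ by $\nu_j/s$. In terms of the likelihood ratio of $s\bG$ to $\bG$, this says that
\[
\xi(\nu_j/s)=E\bigl[t_j\,s^{-np}\exp\{(1-s^{-2})\|\bG\|_F^2/2\}\bigr].
\]
Since $t_j$ is bounded, we may differentiate under the expectation at $s=1$, which gives $E(t_jQ)=-\nu_j\xi'(\nu_j)$. This is zero for a null and negative for an alternative. Therefore
\begin{equation}\label{scale}
E(LQ)=\theta B,\qquad B=\sum_{j\in\calH_1}\nu_j\xi'(\nu_j),
\end{equation}
where every term of $B$ is positive.

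\medskip\noindent\emph{Case (a).} One term of $B$ is bounded away from zero, and $\theta=p_0t/E(R)\ge t/p$. The Cauchy--Schwarz inequality gives $E(L^2)\ge\theta^2B^2/(2np)\gtrsim p^{-3}$, so we can take $d=5$. This is all that is needed for a fixed sequence of means.

\medskip\noindent\emph{Case (b).} Now $B$ may be tiny, so we also use $Q_0=p_0^{-1}\sum_{k\in\calH_0}(Z_k^2-1)$, for which $E(Q_0^2)\le2$. Tilting the law of $\bG$ by $\exp(sZ_k-s^2/2)$ shifts $Z_j$ by $s\sigma_{jk}$ and does not affect $U_j$. Thus $\xi(\nu_j+s\sigma_{jk})=E\{t_j\exp(sZ_k-s^2/2)\}$. Differentiating twice at $s=0$ gives $E\{t_j(Z_k^2-1)\}=\sigma_{jk}^2\xi''(\nu_j)$, and hence
\begin{equation}\label{shift}
p_0E(LQ_0)=(1-\theta)\,\xi''(0)\sum_{j,k\in\calH_0}\sigma_{jk}^2-\theta\sum_{j\in\calH_1,\ k\in\calH_0}\sigma_{jk}^2\,\xi''(\nu_j).
\end{equation}

To bound $\xi''$, expand the hyperbolic sine in \eqref{power}. By monotone convergence, for all $\nu$,
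\[
\xi'(\nu)=e^{-\nu^2/2}\sum_{l\ge0}a_l\nu^{2l+1},\qquad a_l=\frac{2E\{\phi(U)U^{2l+1}\}}{(2l+1)!}>0,
\]
and so $\xi''(0)=a_0$. The product of $\phi(u)$ and the density of $U$ is proportional to $u^{n-2}e^{-\gamma u^2/2}$ on $(0,\infty)$, where $\gamma=1+(n-1)/c^2>1$. Integration by parts yields
\[
(2l+1)a_l=\frac{n+2l-2}{2l\gamma}\,a_{l-1}\le\frac n2\,a_{l-1},\qquad l\ge1.
\]
Consequently,
\[
\xi''(\nu)=e^{-\nu^2/2}\sum_{l\ge0}(2l+1)a_l\nu^{2l}-\nu\xi'(\nu)\le a_0e^{-\nu^2/2}+\frac n2\,\nu\xi'(\nu).
\]
The first term of the series also shows that $a_0\nu^2e^{-\nu^2/2}\le\nu\xi'(\nu)$. With $\eta=\sqrt n\,p^{-\beta}$ and $\lambda=n/2+\eta^{-2}$, we obtain
\begin{equation}\label{second}
\xi''(\nu)\le a_0\,\mathrm{1}(|\nu|\le\eta)+\lambda\,\nu\xi'(\nu).
\end{equation}

Let $N_0$ and $N_1$ be the left and right sides of \eqref{new}. Condition (b) says that $N_0\ge N_1$ and $\theta\le1/2$. Insert \eqref{second} into \eqref{shift} and use $\sum_{k\in\calH_0}\sigma_{jk}^2\le p_0$ to get
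\[
p_0E(LQ_0)\ge a_0\{(1-\theta)(p_0+N_0)-\theta N_1\}-p_0\lambda\theta B\ge p_0(a_0/2-\lambda\theta B).
\]
By \eqref{scale}, this means $E\{L(Q_0+\lambda Q)\}\ge a_0/2$. Since $E\{(Q_0+\lambda Q)^2\}=O(p^{4\beta+1})$, the Cauchy--Schwarz inequality gives $E(L^2)\gtrsim p^{-4\beta-1}$, so we can take $d=4\beta+3$.
\end{proof}

\section{Proof of Theorem \ref{thm-limit}}

For each $\epsilon>0$, the bound in Lemma \ref{lem-conc} is summable in $p$. By the Borel--Cantelli lemma, $\bar V-E(\bar V)\to0$ and $\bar R-E(\bar R)\to0$ almost surely. The theorem follows because $E(\bar R)\ge t$ and $E(\bar V)\le1$. \qed

\section{Proof of Theorem \ref{thm-main} and Corollary \ref{cor-var}}

If $p_0=0$, then $m=r=0$ and there is nothing to prove. Let $p_0\ge1$, and put $\rho=\bar R/E(\bar R)\in[0,1/t]$. The equality $V=R\cdot\FDP(t)$ holds even when $R=0$, so
\[
m=\{\FDP(t)-\theta\}\,\rho,\qquad r=\{\FDP(t)-\theta\}(1-\rho).
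\]
Hence $|r|\le1/t$ always, and $|r|\le2\epsilon|m|$ when $|\rho-1|\le\epsilon\le1/2$. If $|\rho-1|>\epsilon$, then $|\bar R-E(\bar R)|>t\epsilon$. Taking $\epsilon=p^{-\delta/10}$ and applying Lemma \ref{lem-conc}, we find for large $p$ that
\[
E(r^2)\le4p^{-\delta/5}\,\Var(m)+2t^{-2}\exp(-\kappa t^4p^{\delta/10}).
\]
The last term decays faster than every power of $p$. By Lemma \ref{lem-var}, it is eventually at most $p^{-\delta/5}\Var(m)$. This proves Theorem \ref{thm-main}.

By the triangle inequality, the standard deviations of $\FDP(t)$ and $m$ differ by at most $\{E(r^2)\}^{1/2}$. Since $\Var(m)>0$ by Lemma \ref{lem-var}, their ratio tends to $1$. Corollary \ref{cor-var} follows from $\Var(m)=\Var(\sum_jw_jt_j)=V_1(t)+V_2(t)$. \qed

\begin{remark}\label{rem-z}
For $z$-tests, take $U_j\equiv z$ in \eqref{rep}, with $\nu_j$ the mean of the $j$th statistic. Lemma \ref{lem-conc} and \eqref{shift} remain valid, and $\xi''$ becomes
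\[
H_z(\nu)=(z+\nu)\phi(z+\nu)+(z-\nu)\phi(z-\nu).
\]
This even function is negative beyond its positive root. Condition (7) of \citet{mei2024} therefore implies
\[
\sum_{j\in\calH_1,\ k\in\calH_0}\sigma_{jk}^2H_z(\nu_j)\le H_z(0)\sum_{j\ne k;\ j,k\in\calH_0}\sigma_{jk}^2.
\]
With $\theta\le1/2$, \eqref{shift} gives $E(LQ_0)\ge H_z(0)/2$, so $\Var(m)\gtrsim p^{-2}$. The argument above then proves their Theorem 1 without their conditions (8) and (9).
\end{remark}

\section{Proof of Proposition \ref{prop-sharp}}

Choose a positive integer $g$ with $g>K(g+1)$. For $p=(2g+1)M$ with $M\ge2$, divide the coordinates into $M$ blocks, each containing $g$ nulls and $g+1$ alternatives. Let $(Y_1,\ldots,Y_M)$ be a centered normal vector with unit variances and all correlations equal to $M^{-1/4}$. Let $\varepsilon_1,\ldots,\varepsilon_p$ be standard normal variables, independent of each other and of the $Y_b$. For $0<s\le1/2$ and $j$ in block $b$, set
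\[
X_j=s\,\mathrm{1}(j\in\calH_1)+\sqrt{1-s}\,Y_b+\sqrt s\,\varepsilon_j.
\]

Then $\bSigma$ is positive definite and $p_0t/(p_1\bar\xi)\le g/(g+1)$. Uniformly in $s$, we have $\sum_{j,k}|\sigma_{jk}|=O(M^{7/4})$ and $\sum_{j\ne k}\sigma_{jk}^4=O(M)$. The sums of $\sigma_{jk}^2$, $j\ne k$, over $\calH_0\times\calH_0$, $\calH_1\times\calH_0$ and $\calH_1\times\calH_1$ equal $\{1+o(1)\}(1-s)^2M^{3/2}$ times $g^2$, $g(g+1)$ and $(g+1)^2$, respectively. So \eqref{weak}--\eqref{old3} hold with $\delta=1/4$ and $C=1/8$, however $s$ depends on $M$. For all other values of $p$, take $\bSigma$ to be the identity and $\bmu=(0,1,\ldots,1)^T$, which also satisfies the hypotheses.

Now fix $M$ and let $s\downarrow0$, using the same $n$ copies of the $Y_b$ and $\varepsilon_j$ for every $s$. Each test in block $b$ converges almost surely to the $t$-test computed from the $n$ copies of $Y_b$. Let $R^\circ$ count the rejections among these $M$ limiting tests. Then $V\to gR^\circ$, $R\to(2g+1)R^\circ$ and $\theta\to g/(2g+1)$. By bounded convergence, $\Var(m)\to0$. On the other hand, $r=-\theta$ when $R=0$, so
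\[
E(r^2)\ge\theta^2P(R=0)\longrightarrow\Bigl(\frac g{2g+1}\Bigr)^2P(R^\circ=0).
\]
The limit is positive, because the $n$ copies of $(Y_1,\ldots,Y_M)$ have a positive joint density and the event $R^\circ=0$ contains a nonempty open set. We can thus choose $s=s_M$ so that $E(r^2)>M\,\Var(m)$. \qed

\begin{remark}\label{rem-K}
We verify the two claims about the constant $K$ of Section \ref{sec-existing}. As $n\to\infty$ with $t$ fixed, $H$ converges uniformly to $\phi(z)H_z$, which is positive on $[0,z]$. Hence
\[
\liminf_{n\to\infty}K\ge\max_{0\le\mu\le z}\frac{H_z(\mu)}{z^2\phi(z)}.
\]
For $z<2$, the choice $\mu=0$ gives $2/z>1$. For $z\ge2$, the choice $\mu=z-1$ gives at least $\phi(1)/\{4\phi(2)\}=e^{3/2}/4>1$.

For $n=2$, we have $E\{\hat\sigma\phi(a\hat\sigma)\}=1/\{\pi(1+a^2)\}$. Since $x\phi(x)\le\phi(1)$ for all $x$,
\[
K\le\frac{2\pi\phi(1)(1+z^2)^2}{z^2(1+c^2)}.
\]
At $t=0.05$, where $z\approx1.960$ and $c\approx12.706$, this bound is less than $0.06$.
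\end{remark}

\end{document}
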